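# Gap-Free Clustering: A Short Proof by Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit graph clustering in the Stochastic Block Model (SBM) with clusters of arbitrary sizes. Zurek and Chen proved that a trace-regularized semidefinite program (SDP) has a unique, block-diagonal solution whose blocks are either zero or positive and of rank one, with no gap required between large and small clusters. We give a short proof of their full theorem, with explicit constants. The instability of a cluster near the recovery threshold is carried by one scalar. Once this scalar is frozen, the optimality condition is a contraction, and deleting a vertex moves its fixed point by a bounded amount. One matrix identity then certifies optimality and uniqueness for all cluster sizes together. The only probabilistic tool is Bernstein's inequality for matrices, and no eigenvalue or eigenvector perturbation theory is needed.

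## 1 Introduction

Graph clustering asks for a partition of a network into densely connected groups. Its standard benchmark is the Stochastic Block Model (Holland et al., 1983); see Abbe (2018) for a survey. When the planted clusters have different sizes, some may be too small to find, and one would like to recover the large ones regardless.

Zurek and Chen (2024) showed that a natural SDP does this for every list of cluster sizes. Their proof is long because a cluster near the threshold can appear in the solution, or vanish from it, when one row of the adjacency matrix changes. The purpose of this paper is to prove the same theorem without ever comparing the solutions of two such unstable problems. The complete proof is in Appendix B.

## 2 Problem Setup and Prior Art

The vertex set $[n]$ is a disjoint union of clusters $V_1,\dots,V_K$ of sizes $s_1,\dots,s_K$, with the vertices of each cluster numbered consecutively. Fix $0\le q<p\le 1$. The observed matrix $A\in\{0,1\}^{n\times n}$ is symmetric, and its entries $A_{ij}$, $i\le j$, are independent. The mean of $A_{ij}$ is $p$ when $i$ and $j$ share a cluster and $q$ otherwise. Write $J$ for an all-ones matrix and $Y^*=\operatorname{diag}(J_{s_1\times s_1},\dots,J_{s_K\times s_K})$ for the true cluster matrix.

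### 2.1 Algorithms and Prior Results for Unbalanced SBM

For $\lambda>0$, the *recovery SDP* is

$$
\max_{Y\in\mathbb R^{n\times n}}\ \Big\langle Y,\,A-\frac{p+q}{2}J\Big\rangle-\lambda\operatorname{Tr}(Y)
\quad\text{subject to}\quad Y\succeq0,\quad 0\le Y_{ij}\le1\ \text{ for all } i,j. \tag{1}
$$

The $k$th *oracle SDP* is the same program over $s_k\times s_k$ matrices, with $A$ replaced by its diagonal block $A^{(k)}=(A_{ij})_{i,j\in V_k}$.

Ailon et al. (2015) showed that a related convex program recovers the large clusters if a constant factor separates their sizes from those of the others. Mukherjee et al. (2022) and Mukherjee and Zhang (2022) gave spectral algorithms that need no such gap, but their results do not describe the solution of (1). Zurek and Chen (2024) removed the gap assumption for the SDP. We know of no other proof of their theorem.

## 3 Our Contributions

We give a new proof of the following result. It is Theorem 2 of Zurek and Chen (2024), with their unspecified constants taken to be $B=500$ and $\underline B=\overline B=3$.

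**Theorem 1.** *Let $m\ge n$ and $p\ge(\log m)/n$, and write $\sigma=\sqrt{pn\log m}$. Let $\lambda=\kappa\sigma+\delta$, where $\kappa\ge500$ and $\delta\sim\mathrm{Uniform}[0,0.1]$ is independent of $A$. With probability at least $1-4m^{-3}$, each oracle SDP has a unique solution $\widehat Y^k$, and the recovery SDP has the unique solution*

$$\widehat Y=\operatorname{diag}(\widehat Y^1,\dots,\widehat Y^K).$$

*On the same event, for every $k$:*

1. *if $\frac{p-q}{2}s_k\ge\frac43\kappa\sigma$, then $\widehat Y^k=J$;*
2. *if $\frac{p-q}{2}s_k\le\frac23\kappa\sigma$, then $\widehat Y^k=0$;*
3. *in all cases, either $\widehat Y^k=0$ or $\widehat Y^k=yy^\top$ for a vector $y$ with all entries at least $\frac12$. In particular, $\widehat Y^k$ has rank at most one.*

**Remark 2.** The proof gives conclusion 1 as soon as $\frac{p-q}{2}s_k\ge\lambda+140\sigma$, conclusion 2 as soon as $\frac{p-q}{2}s_k<\lambda-35\sigma$, and $y\ge1-70/\kappa$ in conclusion 3. It therefore also reproduces the critical window of relative width $O(1/\kappa)$ obtained in the appendix of Zurek and Chen. We have not optimized the constants.

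The original argument runs through more than twenty lemmas, and ours has three. The table shows what replaces each of its parts.

| Task | Zurek and Chen (2024) | This paper |
|---|---|---|
| Obtain rank-one blocks | Separate analyses of small, critical and large clusters, using relaxed oracle SDPs and a gap-dependent recovery argument | One fixed-point equation |
| Decouple a block from a row of noise | Leave-one-out SDPs with shifted regularization, an entrywise eigenvector theorem, and a new eigenvalue perturbation bound | The contraction inequality (5) |
| Certify optimality | Three kinds of off-diagonal dual blocks, followed by a spectral verification | One formula whose slack matrix is positive semidefinite by construction |
| Prove uniqueness | Separate arguments for each size regime and for the full SDP | The equality case of identity (10) |

We keep their primal-dual strategy, their use of diagonal multipliers for the upper bounds, and their idea of controlling the noise one row at a time. Appendix A credits the other sources.

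**Notation.** We write $\mathbf 1_S$ for the indicator vector of $S\subseteq[n]$, $\mathbf 1$ for $\mathbf 1_{[n]}$, and $M^{(k)}$ for the $V_k\times V_k$ block of a matrix $M$. Set

$$
W=A-\mathbb EA,\qquad N=\frac W\lambda,\qquad a=\frac{p-q}{2\lambda},\qquad \varepsilon=\frac{35\sigma}{\lambda}\le0.07 .
$$

After division by $\lambda$, the objective of (1) is $\langle C,Y\rangle$, where

$$C=a(2Y^*-J)+N-I. \tag{2}$$

## 4 Proof Outline of Main Theorem

**Freezing the unstable scalar.** Consider one cluster, and try a solution $yy^\top$ with $0\le y\le1$. The objective is $a(\mathbf 1^\top y)^2+y^\top Ny-\|y\|_2^2$. If $\Pi$ clips each coordinate to $[0,1]$, the first-order condition is

$$y=\Pi(t\mathbf 1+Ny),\qquad t=a\mathbf 1^\top y.$$

The feedback through $t$ has gain $as_k$, which is about one at the threshold. This is the source of the instability. For fixed $t$, the first equation is a contraction whatever the cluster size. A plain leave-one-out argument therefore shows that $Ny$ is entrywise small, and a grid makes this uniform in $t$.

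**Choosing the scalar.** We then solve $t=\max\{1-\varepsilon,\,a\mathbf 1^\top y\}$ by the intermediate value theorem. If $t=a\mathbf 1^\top y$, the candidate block is $yy^\top$. Otherwise it is zero. The choice may depend sharply on the noise, but this is harmless because the entrywise bound holds for every $t$. The floor $1-\varepsilon$ gives every cluster a positive vector $y$, including those that are not recovered.

**Completing a square.** These vectors define a block-diagonal matrix $P$ and multipliers $u\ge0$. With the positive definite matrix $H=I+\operatorname{diag}(u)-N$, we write

$$C=\operatorname{diag}(u)-L-(I-P)^\top H(I-P).$$

The entrywise bound shows that the remainder $L$ is nonnegative, and strictly positive between clusters. Optimality and uniqueness both follow from this decomposition.

## Appendix A. Additional Related Work

Leave-one-out analysis of fixed points and iterations is a standard method; see Zhong and Boumal (2018), Abbe et al. (2020), and Ding and Chen (2020). Without clipping, our vector equation is a random linear system of the kind whose positivity was studied by Bizeul and Najim (2019). A version clipped on one side appears in Akjouj et al. (2023). Without clipping or the floor, our scalar equation is the classical secular equation for a rank-one update (Golub, 1973). Cai and Li (2015) also build the non-explicit part of a clustering SDP solution from an auxiliary convex problem.

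Slack matrices of the form $(I-P)H(I-P)$, with $P$ the orthogonal projection onto the cluster indicators, go back at least to Agarwal et al. (2015). See Hajek et al. (2016) and Perry and Wein (2017) for related certificates, and Guo et al. (2026) for a recent use. Zurek and Chen project orthogonally onto oracle solutions and top eigenvectors. Our $P$ is the classical projection when every block is all-ones. In general it is neither symmetric nor idempotent, which lets one formula cover all sizes.

None of the results mentioned in this appendix is used in the proof.

## Appendix B. Proof of Main Theorem

We may assume $m\ge2$, since otherwise the probability bound is vacuous. Then $\log2\le\log m\le\sigma\le pn$. In particular, $a\le1$ and $\kappa\sigma\le\lambda\le(\kappa+1)\sigma$.

### B.1 Candidate Oracle SDP Solutions

For $S\subseteq[n]$, let $\Pi_S$ clip the coordinates in $S$ to $[0,1]$ and set all other coordinates to zero. This map is $1$-Lipschitz in the Euclidean norm. For $t\in\mathbb R$, consider the equation

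$$y=\Pi_S(t\mathbf 1+Ny). \tag{3}$$

On vectors supported in $S$, the right side involves only the principal submatrix $N_{S\times S}$. If $\|N_{S\times S}\|_{\rm op}\le\frac12$, it is a contraction, and we let $y_S(t)$ be its unique fixed point. Otherwise, or if $S$ is empty, we set $y_S(t)=0$. In every case $y_S(t)$ lies in $[0,1]^n$ and depends on the noise only through $N_{S\times S}$.

The next lemma is the only probability estimate we need. It is proved in Section B.3.

**Lemma 3.** *With probability at least $1-4m^{-3}$, we have $\|N\|_{\rm op}\le\frac12$, each map $t\mapsto y_{V_k}(t)$ is continuous, and*

$$\|Ny_{V_k}(t)\|_\infty\le\varepsilon\qquad\text{for all }k\in[K]\text{ and }t\in[0,n]. \tag{4}$$

Given $A$, only finitely many values of $\lambda$ make some block $C^{(k)}$ singular. Since $\lambda$ has a density, all these blocks are almost surely nonsingular. Through the end of Section B.2 we assume this and the conclusions of Lemma 3, and we argue deterministically.

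The continuous map $t\mapsto\max\{1-\varepsilon,\,a\mathbf 1^\top y_{V_k}(t)\}$ sends $[0,n]$ into itself. By the intermediate value theorem it has a fixed point $t_k$. Define

$$y^k=y_{V_k}(t_k)\in\mathbb R^n,\qquad \theta_k=\frac{a\mathbf 1^\top y^k}{t_k}\in[0,1].$$

Call cluster $k$ *active* if $\theta_k=1$. We always have $t_k\ge1-\varepsilon$, and strict inequality forces $k$ to be active. Our candidate solution is

$$\widehat Y=\sum_{k\text{ active}}y^k(y^k)^\top .$$

It is feasible for (1), because the vectors $y^k\in[0,1]^n$ have disjoint supports.

**Lemma 4.** *The entries of $y^k$ on $V_k$ are at least $1-2\varepsilon$. If $as_k<1-\varepsilon$, then $k$ is inactive. If $as_k\ge1+4\varepsilon$, then $k$ is active and $y^k=\mathbf 1_{V_k}$.*

*Proof.* By (4), $t_k+(Ny^k)_i\ge t_k-\varepsilon\ge1-2\varepsilon>0$. Hence (3) reads

$$y^k_i=\min\{1,\ t_k+(Ny^k)_i\}\qquad(i\in V_k), \tag{3'}$$

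which gives the first claim. If $as_k<1-\varepsilon$, then $\theta_k\le as_k/t_k<1$. If $as_k\ge1+4\varepsilon$, then, since $\varepsilon\le\frac18$,

$$t_k\ge a\mathbf 1^\top y^k\ge(1+4\varepsilon)(1-2\varepsilon)\ge1+\varepsilon .$$

So $k$ is active, and every minimum in (3′) equals $1$. ∎

For use in Section B.3, we record the stability of (3). Suppose only that $\|N\|_{\rm op}\le\frac12$, and let $S'\subseteq S$. Then

$$\|y_S(t)-y_{S'}(t')\|_2\le2\sqrt{|S\setminus S'|}+2\sqrt n\,|t-t'|. \tag{5}$$

To see this, call the two vectors $y$ and $y'$. On any input, the outputs of $\Pi_S$ and $\Pi_{S'}$ differ only in the coordinates of $S\setminus S'$, and by at most $1$ in each. Since $\Pi_{S'}$ is $1$-Lipschitz, (3) gives

$$\|y-y'\|_2\le\sqrt{|S\setminus S'|}+\sqrt n\,|t-t'|+\tfrac12\|y-y'\|_2,$$

which rearranges to (5).

### B.2 Recovery SDP Solution

**Lemma 5.** *The matrix $\widehat Y$ is the unique solution of the recovery SDP.*

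*Proof.* **Constructing the dual variables.** For $i\in V_k$, let $u_i=t_k+(Ny^k)_i-y^k_i\ge0$ be the amount clipped off in (3′). If $u_i>0$, then $y_i^k=1$, and $t_k+\varepsilon>1$ by (4). Thus, for $i\in V_k$,

$$u_i>0\quad\Longrightarrow\quad y^k_i=1\ \text{ and }k\text{ is active}. \tag{6}$$

The matrix $H=I+\operatorname{diag}(u)-N$ is positive definite because $\|N\|_{\rm op}\le\frac12$. For $i\in V_k$, (6) gives $u_iy_i^k=u_i$. For $i\notin V_k$, we have $y^k_i=0$. Therefore

$$(Hy^k)_i=t_k\quad(i\in V_k),\qquad\quad |(Hy^k)_i|=|(Ny^k)_i|\le\varepsilon\quad(i\notin V_k). \tag{7}$$

Summing over all clusters, active or not, define

$$P=\sum_{k=1}^K\frac a{t_k}\,y^k\mathbf 1_{V_k}^\top .$$

This matrix is nonnegative and block-diagonal. Its columns indexed by $V_k$ sum to $\theta_k\le1$, and $Py^k=\theta_ky^k$. Set

$$Q=(I-P)^\top H(I-P)\succeq0,\qquad L=HP+(HP)^\top-P^\top HP-a(2Y^*-J).$$

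Expanding $Q$ gives $Q+L=H-a(2Y^*-J)$. By (2), this says that

$$C=\operatorname{diag}(u)-L-Q. \tag{8}$$

**Checking the sign of $L$.** For $j\in V_k$, the $j$th column of $HP$ is $(a/t_k)Hy^k$. By (7), the entries of $HP$ equal $a$ in the diagonal blocks. Elsewhere their magnitude is at most $a\varepsilon/(1-\varepsilon)<a/3$.

For $i\in V_k$, the entry $(P^\top HP)_{ij}$ is a nonnegative combination of the entries $(HP)_{rj}$, $r\in V_k$, with total weight $\theta_k$. So it equals $a\theta_k$ if $j\in V_k$, and has magnitude less than $a/3$ otherwise. Finally, $-a(2Y^*-J)$ equals $-a$ in the diagonal blocks and $+a$ elsewhere. Hence, for $i\in V_k$,

$$L_{ij}=a(1-\theta_k)\ge0\quad(j\in V_k),\qquad\quad L_{ij}>a-3\cdot\frac a3=0\quad(j\notin V_k). \tag{9}$$

**Optimality.** By (8), every feasible $Y$ satisfies

$$\sum_iu_i-\langle C,Y\rangle=\sum_iu_i(1-Y_{ii})+\langle L,Y\rangle+\langle Q,Y\rangle, \tag{10}$$

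and all three terms on the right are nonnegative. At $Y=\widehat Y$, the first vanishes by (6) and the second by (9). The third vanishes because $(I-P)y^k=0$ for active $k$. So $\widehat Y$ is optimal, and all three terms vanish at every optimal $Y$.

**Uniqueness.** Let $Y$ be optimal. Since $Q,Y\succeq0$ and $\langle Q,Y\rangle=0$, the columns of $Y$ lie in $\ker Q$. This kernel equals $\ker(I-P)$ because $H\succ0$. A vector fixed by $P$ is a linear combination of the $y^k$, and since $Py^k=\theta_ky^k$, only active clusters can occur in it. As $Y$ is symmetric,

$$Y=\sum_{k,l\text{ active}}c_{kl}\,y^k(y^l)^\top$$

for some scalars $c_{kl}$. By (9), $\langle L,Y\rangle=0$ forces $c_{kl}=0$ for $k\ne l$.

Now fix an active $k$. Then $a\mathbf 1^\top y^k=t_k$, so (2) gives $(Cy^k)_i=u_i$ for all $i\in V_k$. Since $C^{(k)}$ is nonsingular, $u_i>0$ for some $i\in V_k$. For this $i$ we have $y^k_i=1$ by (6), and $Y_{ii}=1$ because the first term on the right of (10) vanishes. Thus $c_{kk}=1$, and $Y=\widehat Y$. ∎

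*Proof of Theorem 1.* Replace the $k$th diagonal block of $\widehat Y$ by any matrix feasible for the $k$th oracle SDP. The result is feasible for (1), and the objective changes by exactly the change in the oracle objective. By Lemma 5, the $k$th block of $\widehat Y$ is therefore the unique oracle solution $\widehat Y^k$.

The three conclusions now follow from Lemma 4.

1. If $\frac{p-q}2s_k\ge\frac43\kappa\sigma$, then $\frac{p-q}2s_k\ge(\kappa+141)\sigma\ge\lambda+140\sigma$. That is, $as_k\ge1+4\varepsilon$, so $\widehat Y^k=J$.
2. If $\frac{p-q}2s_k\le\frac23\kappa\sigma$, then $\frac{p-q}2s_k<\lambda-35\sigma$. That is, $as_k<1-\varepsilon$, so $\widehat Y^k=0$.
3. Every nonzero block is $yy^\top$ with $y\ge1-2\varepsilon\ge1-70/\kappa>\frac12$. ∎

### B.3 Concentration Inequalities

We use the following bound, which is Theorem 1.4 of Tropp (2012) applied to a sum and to its negative. The case $r=1$ is the scalar Bernstein inequality.

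**Theorem 6 (Matrix Bernstein).** *Let $X_1,\dots,X_h$ be independent, mean-zero, symmetric $r\times r$ random matrices with $\|X_j\|_{\rm op}\le1$ and $\|\sum_j\mathbb EX_j^2\|_{\rm op}\le v$. Then for $x>0$,*

$$\mathbb P\Big(\Big\|\sum_jX_j\Big\|_{\rm op}\ge x\Big)\le2r\exp\Big(-\frac{x^2/2}{v+x/3}\Big).$$

We always take $v=pn$ and $x=7\sigma=\lambda\varepsilon/5$. Since $\sigma\le pn$, the fraction in the exponent is at least $\frac{49/2}{10/3}\log m>7\log m$. The bound is then at most $2rm^{-7}$.

*Proof of Lemma 3.* Condition on $\delta$, so that $\lambda$ is fixed.

Write $W$ as a sum of independent symmetric matrices, one for each pair $i\le j$, holding the entries $W_{ij}=W_{ji}$. Each has norm at most $1$. The sum of their expected squares is diagonal, with entries $\sum_j\operatorname{Var}(A_{ij})\le pn$. By Theorem 6, except with probability $2nm^{-7}$,

$$\|N\|_{\rm op}\le\varepsilon/5. \tag{11}$$

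Next fix $k\in[K]$, $i\in[n]$, and a point $t'$ of the grid $T=\{1/n,2/n,\dots,n\}$. The vertex $i$ may or may not belong to $V_k$. The vector $y_{V_k\setminus\{i\}}(t')$ lies in $[0,1]^n$ and is independent of the $i$th row of $W$. Conditionally on this vector, its inner product with that row is a sum of independent mean-zero terms, each bounded by $1$, with total variance at most $pn$. By Theorem 6 with $r=1$, except with probability $2m^{-7}$,

$$\big|\big(Ny_{V_k\setminus\{i\}}(t')\big)_i\big|\le\varepsilon/5. \tag{12}$$

There are at most $n^4$ triples $(k,i,t')$. So (11) and all instances of (12) hold together with probability at least $1-2(n+n^4)m^{-7}\ge1-4m^{-3}$.

On this event $\|N\|_{\rm op}\le\frac12$, so (5) holds. Taking $S'=S=V_k$ in (5) gives continuity in $t$. Finally, given $k$, $i$ and $t\in[0,n]$, choose $t'\in T$ with $|t-t'|\le1/n$. Put $y=y_{V_k}(t)$ and $y'=y_{V_k\setminus\{i\}}(t')$. Then $\|y-y'\|_2\le4$ by (5), and

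$$|(Ny)_i|\le|(Ny')_i|+\|N\|_{\rm op}\|y-y'\|_2\le\frac\varepsilon5+\frac{4\varepsilon}5=\varepsilon .$$

This is (4). ∎
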